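# Near-Optimal Probabilistic Reachability for Linear Systems under Multiplicative Uncertainty: A Fully Polynomial Scheme in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how tightly probabilistic reachable sets can be computed for linear systems whose multiplicative and additive noise is independent over time and has known laws. We show that, over a horizon $N$, every such system of dimension $n$ can be coupled with a Markov chain having $(nN/\varepsilon)^{O(n)}\log(1/\rho)$ states per step. The chain reproduces the exit probability of every convex tube, up to a factor $1+\varepsilon$, a relative enlargement $\varepsilon$ of the tube, and an additive term $\rho$. No stability, moment or nondegeneracy condition is needed. For fixed $n$, a chain with this guarantee is computed deterministically in polynomial time when the noise is finitely supported, or is a fixed-degree polynomial in a fixed number of Gaussian or similar variables. This gives certified sets at violation probability $\delta$ whose radius is at most $1+\varepsilon$ times the optimal radius at $(1-\varepsilon)\delta$, at a cost polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$. For finitely supported noise, it also gives a scheme for feedforward design under a joint two-sided CVaR constraint. Unless P = NP, neither tolerance can be removed, and no such scheme exists when some laws are known only through their supports. Under the exponential time hypothesis, the order $n$ of the exponent is optimal.

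## I. Introduction

Constraint tightening in stochastic model predictive control (SMPC) is commonly based on probabilistic reachable sets (PRS), so any excess in these sets reduces the admissible operating region. Hewing *et al.* [1] used PRS to obtain recursive feasibility under additive noise, and Ao *et al.* [2] derived them from sub-Gaussian variance proxies. For multiplicative uncertainty, Moussa, Ito and Ishii [3] gave deterministic recursions for sub-Gaussian and sub-exponential proxies and showed that neither resulting margin dominates the other. Adu *et al.* [4] constructed tubes under state-dependent noise, with the best worst-case power of $\log(1/\delta)$. These constructions do not bound the ratio between the computed set and the smallest valid set of the given system. For margins based on the moment-generating function (MGF), this ratio can grow exponentially with time, even for a mean-square stable system (Section VII).

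When the laws are known, other methods apply. Sampling, as in Fleming and Cannon [5], needs on the order of $1/\delta$ trajectories and gives only statistical confidence. Importance sampling for perpetuities [6] is analyzed asymptotically for a fixed model. Finite abstractions have absolute error bounds under Lipschitz transition densities [7] or incremental stability [8], and Figueiredo *et al.* [9] propagate discrete laws with Wasserstein bounds. The closest relative-error result is the deterministic scheme of Li and Shi [10] for a sum of independent scalars, which builds on approximate knapsack counting [11]. That scheme relies on the order of the real line. With random matrices, a rounding error may be amplified exponentially in a direction that depends on future noise.

In this paper, we show that in fixed dimension the conservatism can be made arbitrarily small at polynomial cost, including at exponentially small violation probabilities. We replace the variance proxy by a *tail proxy*, a coordinate-free approximation that passes through independent random affine maps without loss. The main step is to prove that every distribution has a tail proxy with few values. Propagating these proxies gives one finite Markov chain that is accurate for all convex tubes at once. For the noise classes of Section II, it yields near-optimal ellipsoidal, half-space and joint-in-time bounds. To our knowledge, this is the first fully polynomial scheme for such bounds under multiplicative uncertainty. We also prove that its restrictions are necessary under standard complexity assumptions.

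Several ingredients are borrowed. Alternating propagation and sparsification is the pattern of [11], [12]. Protasov [13] used polytope approximations in this way for the worst-case growth of matrix products. Our peeling step adapts the robust kernels of Agarwal *et al.* [14]; see [15] for stochastic kernels with additive probability error. Our rounding step adapts the reweighting and test-set arguments of Chazelle and Welzl [16] and Matoušek [17].

Section II states the problem. Sections III and IV construct and propagate tail proxies, and Section V derives the reachability bounds. Section VI proves the lower bounds, Section VII gives an example, and Section VIII concludes.

*Notation:* The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. For a nonempty closed convex set $K$, let $D_K$ be the closure of $K-K$, and let $K^\varepsilon:=K+\varepsilon D_K$. If $K$ is a ball of radius $r$ for a seminorm, then $K^\varepsilon$ is the concentric ball of radius $(1+2\varepsilon)r$. Tolerances satisfy $0<\varepsilon\le 1/2$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Algorithms are deterministic, and running times count bit operations.

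## II. Preliminaries and Problem Formulation

The system under study is
$$x_{k+1}=A_kx_k+w_k,\qquad k=0,\dots,N-1,\tag{1}$$
with state $x_k\in\mathbb R^n$, random matrix $A_k=A(\xi_k)$ and additive noise $w_k$.

**Assumption 1.** *The random elements $x_0,(A_0,w_0),\dots,(A_{N-1},w_{N-1})$ are mutually independent.*

This assumption holds throughout. The laws may vary with time, and $A_k$ may depend on $w_k$.

### A. Tail proxies

**Definition 1.** *Let $X,Y$ be random vectors of the same dimension on a common probability space, and let $\rho\ge0$. We call $Y$ a tail proxy of $X$, and write $Y\sim\mathcal{TP}(X,\varepsilon,\rho)$, if*
$$\mathbb P\{f(X)\le t,\ f(Y)>t+\varepsilon r\}\le\varepsilon\,\mathbb P\{|f(X)|>r\}+\rho\tag{2}$$
*for every real affine function $f$, every $t\in\mathbb R$ and every $r\ge0$.*

Thus, if a slab contains most of the mass of $X$, jumping across a parallel and much thinner slab is much rarer than leaving the first one. It suffices to verify (2) for $r=1$, by scaling $f$ and letting $r\downarrow0$. The property is preserved when $\varepsilon$ or $\rho$ increases.

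**Lemma 1.**

1. *If $Y\sim\mathcal{TP}(X,\varepsilon,\rho)$ and $F$ is a random affine map independent of $(X,Y)$, then $F(Y)\sim\mathcal{TP}(F(X),\varepsilon,\rho)$.*
2. *If $Y\sim\mathcal{TP}(X,\varepsilon,\rho)$ and $\varepsilon\le1/6$, then $X\sim\mathcal{TP}(Y,3\varepsilon,2\rho)$.*
3. *If $X_{j+1}\sim\mathcal{TP}(X_j,\varepsilon,\rho)$ for $0\le j<m$ and $m\varepsilon\le1/4$, then $X_m\sim\mathcal{TP}(X_0,2m\varepsilon,2m\rho)$.*

*Proof.* For part 1, condition on $F$, apply (2) to $f\circ F$, and average.

For part 2, let $q:=\mathbb P\{|f(X)|>2\}$ and $p:=\mathbb P\{|f(Y)|>1\}$. Applying (2) to $-f$, with threshold $-t-3\varepsilon$ and $r=2$, gives
$$\mathbb P\{f(Y)\le t,\ f(X)>t+3\varepsilon\}\le\varepsilon q+\rho.$$
Using this for $\pm f$ and $t=1$ gives $q\le p+2(\varepsilon q+\rho)$. Hence $q\le2p+4\rho$, and $\varepsilon q+\rho\le2\varepsilon p+2\rho$.

For part 3, let $r_j:=(1+\varepsilon)^j\le2$ and $p_j:=\mathbb P\{|f(X_j)|>r_j\}$. Applying (2) to $\pm f$ with $t=r=r_j$ gives $p_{j+1}\le(1+2\varepsilon)p_j+2\rho$. Since $(1+2\varepsilon)^m<2$, we have $p_j\le2p_0+4m\rho$.

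If $f(X_0)\le t$ and $f(X_m)>t+2m\varepsilon$, then for some $j$ both $f(X_j)\le t+2j\varepsilon$ and $f(X_{j+1})>t+2j\varepsilon+\varepsilon r_j$. By (2), this has probability at most
$$\sum_{j<m}(\varepsilon p_j+\rho)\le2m\varepsilon p_0+2m\rho.\qquad\blacksquare$$

### B. Description of the noise

For computation, we use either of the following descriptions. The total binary length of the input, including all time steps and all rational problem data, is denoted by $L$.

**Assumption 2.** *Each of $x_0,(A_0,w_0),\dots,(A_{N-1},w_{N-1})$ takes finitely many values. These values and their probabilities are rational and listed in the input.*

**Assumption 3.** *Each of $x_0,(A_0,w_0),\dots,(A_{N-1},w_{N-1})$ is a polynomial of degree at most $d$ in at most $p$ scalar random variables of its own, with a coefficient vector whose law is listed as in Assumption 2. All scalars and coefficient vectors are mutually independent. Each scalar $\zeta$ has a density bounded by $\kappa$ and satisfies $\mathbb P\{|\zeta|>R\}\le\kappa e^{-R/\kappa}$ for $R>0$. Its distribution function can be evaluated at rational points to $b$ bits in time polynomial in $b$ and in the length of the data. The numbers $d,p,\kappa$ are fixed.*

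Assumption 3 includes Gaussian additive noise together with truncated Gaussian parameters entering quadratically, which is the type of noise in the example of [3].

### C. Problem statement

**Definition 2.** *Sets $K_0,\dots,K_N$ form a probabilistic tube with violation probability $\delta$ if $\mathbb P\{\exists k:x_k\notin K_k\}\le\delta$. A $k$-step PRS is the case $K_j=\mathbb R^n$ for $j\ne k$.*

Given centers $c_k$ and seminorms $\|\cdot\|_k$, some of which may vanish, the optimal radius is
$$r^\star(\delta):=\min\Big\{r\ge0:\ \mathbb P\big\{\max_k\|x_k-c_k\|_k>r\big\}\le\delta\Big\}.$$
Our objective is to compute a number $\bar r$ such that
$$r^\star(\delta)\le\bar r\le(1+\varepsilon)\,r^\star\big((1-\varepsilon)\delta\big).\tag{3}$$
The left inequality certifies the tube, and the right one bounds its conservatism.

## III. Finite Tail Proxies

We divide a distribution into layers according to rarity. For a given affine function, rounding will cause only small changes in the inner layers, and only infrequent threshold crossings in the outer ones. We begin with a standard fact on barycentric spanners [18].

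**Lemma 2.**

1. *Every nonempty bounded $\Omega\subset\mathbb R^n$ contains a spanner: at most $n+1$ affinely independent points such that every point of $\Omega$ is an affine combination of them with coefficients in $[-2,2]$. For finite rational $\Omega$, a spanner is computable in polynomial time.*
2. *Every finite family $\mathcal F$ in a $q$-dimensional space of functions has a subfamily $\mathcal B$ with at most $q$ members such that $|f|\le\sum_{g\in\mathcal B}|g|$ for all $f\in\mathcal F$.*

*Proof.* For part 1, take a simplex with vertices in $\Omega$ whose volume in the affine hull of $\Omega$ is at least half the supremum, and apply Cramer's rule. To compute a spanner, start with any affine basis in $\Omega$ and exchange a vertex whenever a point has a coefficient of modulus greater than 2. Each exchange more than doubles a determinant of polynomially bounded bit length, so there are polynomially many exchanges.

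For part 2, choose from $\mathcal F$ a basis of its span with maximal absolute determinant. By Cramer's rule, all coefficients in this basis lie in $[-1,1]$. $\blacksquare$

**Lemma 3 (Cores).** *For every probability measure $\mu$ on $\mathbb R^n$ and $s\in(0,1)$, there is a bounded Borel set $C$, possibly empty, such that $\mu(\mathbb R^n\setminus C)\le(n+1)s$ and, for every affine $f$,*
$$\mu\{|f|>1\}<s\quad\Longrightarrow\quad|f|\le2(n+1)\ \text{ on }C.$$
*For finitely supported rational $\mu$ and rational $s$, such a subset of the support is computable in polynomial time.*

*Proof.* Let $\mathcal F$ be the set of affine $f$ with $\mu\{|f|>1\}<s$, and put
$$C:=\{x:|f(x)|\le n+1\text{ for all }f\in\mathcal F\}.$$
This set is closed. It is bounded because $\mathcal F$ contains small multiples of the coordinates. A compact subset of its complement is covered by finitely many sets $\{|f|>n+1\}$ with $f\in\mathcal F$. By Lemma 2(2), it is then covered by at most $n+1$ sets $\{|g|>1\}$ with $g\in\mathcal F$. Inner regularity gives the mass bound.

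For the algorithm, start with $\nu=\mu$ and $\tau=0$. While $\tau<s$ and $\nu\ne0$, compute a spanner $S$ of the support of $\nu$ and set
$$\lambda:=\min\{s-\tau,\ \min_{y\in S}\nu(y)\}.$$
Subtract $\lambda$ from the mass of each point of $S$, and add $\lambda$ to $\tau$. Every iteration except possibly the last removes an atom, and all masses keep a common denominator. Return the support $C$ of the final $\nu$.

The removed mass is at most $(n+1)s$. Suppose that $C\ne\emptyset$, so that $\tau=s$, and let $f\in\mathcal F$. If every spanner used had contained a point with $|f|>1$, then mass at least $s$ would have been removed from $\{|f|>1\}$, which is impossible. Hence $|f|\le1$ on a spanner of a superset of $C$, and so $|f|\le2(n+1)$ on $C$. $\blacksquare$

An $\alpha$-net is a set that meets every member of a given family having probability greater than $\alpha$. We use two published results, for $\alpha\le1/2$.

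- For a family of VC dimension $q$, an $\alpha$-net of size $(q/\alpha)^{O(1)}$ exists [19].
- Consider the uniform measure on $M$ elements, and suppose that the traces of the family on any $m$ elements can be listed in time $O(m)^{q+1}$. Then an $\alpha$-net of size $(q/\alpha)^{O(1)}$ is computable in time $(q/\alpha)^{O(q)}M$ [20].

For intersections of two open half-spaces of $\mathbb R^n$, both apply with $q=O(n)$. The traces are listed by linear programming, at an extra cost polynomial in the bit length. A measure $\mu$ with $M$ atoms is handled by taking $\lceil M\mu(x)\rceil$ copies of each atom $x$ and halving $\alpha$.

**Lemma 4 (Rounding with few crossings).** *For $\eta\in(0,1/2]$, there is an integer $\ell=\ell(n,\eta)\le(n/\eta)^{O(1)}$ with the following property. For every probability measure $\mu$ on a Borel set $\Omega\subset\mathbb R^n$, there are Borel maps $T_1,\dots,T_\ell:\Omega\to\Omega$, taking together at most $(n/\eta)^{O(n)}$ values, such that*
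$$\frac1\ell\sum_{i=1}^\ell\mu\{x:\operatorname{sgn}f(T_ix)\ne\operatorname{sgn}f(x)\}\le\eta\tag{4}$$
*for every affine $f$. For finite $\Omega$ and rational data of length $\Lambda$, the maps are computable in time $(n/\eta)^{O(n)}\Lambda^{O(1)}$.*

*Proof.* Put $\alpha:=\eta/(2(n+1)^2)$ and $\beta:=\eta/(6(n+1))$.

*Step 1: reduction to finitely many functions.* Let $S$ be an $\alpha$-net for intersections of two open half-spaces, enlarged by the origin and the standard basis vectors. For each hyperplane spanned by points of $S$, take two opposite affine functions defining it. Call the resulting family $\mathcal G$. Then $|\mathcal G|\le2|S|^n\le G$ for a number $G=(n/\eta)^{O(n)}$ that does not depend on $\mu$.

Fix $f\ne0$. Consider the cone of affine functions that are nonnegative on $S\cap\{f\ge0\}$ and nonpositive on $S\cap\{f<0\}$. It contains $f$, and it is pointed because $S$ affinely spans $\mathbb R^n$. Each extreme ray vanishes at $n$ affinely independent points of $S$. By Carathéodory's theorem, $f$ is therefore a positive combination of at most $n+1$ functions $g_j\in\mathcal G$ from this cone.

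No set $\{g_j>0>g_{j'}\}$ meets $S$, so their union $E$ has mass at most $(n+1)^2\alpha=\eta/2$. If $x\notin E$ and each $g_j$ has the same sign at $y$ as at $x$, then so does $f$. Since $3(n+1)\beta=\eta/2$, it suffices to prove (4) for the members of $\mathcal G$, with $3\beta$ in place of $\eta$.

*Step 2: a packing bound.* For a probability vector $\pi$ on $\mathcal G$, define
$$d_\pi(x,y):=\pi\{g:\operatorname{sgn}g(x)\ne\operatorname{sgn}g(y)\}.$$
We follow Dudley's argument [21]. Suppose that $D\ge2$ points have pairwise distances greater than $\beta$. By a union bound, $m=\lceil2\beta^{-1}\ln D\rceil$ independent draws from $\pi$ distinguish all pairs with positive probability. Any $m$ affine functions have at most $(2m+1)^n$ sign patterns. Hence $u:=D^{1/n}$ satisfies
$$u\le4n\beta^{-1}\ln u+3\le7n\beta^{-1}\sqrt u,$$
so $D\le(7n/\beta)^{2n}$. A maximal such subset of $\Omega$ thus gives a Borel map $T:\Omega\to\Omega$ with at most $(7n/\beta)^{2n}$ values and $d_\pi(x,Tx)\le\beta$ for all $x$.

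*Step 3: reweighting.* Take an integer $\ell\ge\beta^{-1}\ln G$ of this order, and start with weights $\omega_1\equiv1$ on $\mathcal G$. In round $i$, let $T_i$ be the map of Step 2 for $\pi_i$ proportional to $\omega_i$, and set
$$c_i(g):=\mu\{x:\operatorname{sgn}g(T_ix)\ne\operatorname{sgn}g(x)\},\qquad\omega_{i+1}(g):=\omega_i(g)(1+c_i(g)).$$
Since $\sum_g\pi_i(g)c_i(g)\le\beta$, the total weight grows by a factor at most $1+\beta$ per round. Using $2^c\le1+c$ on $[0,1]$, we obtain
$$2^{\sum_ic_i(g)}\le\omega_{\ell+1}(g)\le Ge^{\beta\ell}\le e^{2\beta\ell}.$$
Therefore $\ell^{-1}\sum_ic_i(g)\le3\beta$, as required.

In the finite case, the packings are found greedily and the weights have bit length $O(\ell\Lambda)$. After the net is found, all work is polynomial in $G$, $\ell$ and $\Lambda$. $\blacksquare$

**Theorem 1 (Finite tail proxies).** *Let $X$ be any random vector in $\mathbb R^n$, and let $\rho\in(0,1/2]$. There are Borel maps $T_1,\dots,T_\ell$, taking together at most $(n/\varepsilon)^{O(n)}\log(1/\rho)$ values, such that*
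$$T_\theta(X)\sim\mathcal{TP}(X,\varepsilon,\rho)$$
*when $\theta$ is uniform on $\{1,\dots,\ell\}$ and independent of $X$. The integer $\ell\le(n/\varepsilon)^{O(1)}$ depends only on $n$ and $\varepsilon$.*

*If $X$ is finitely supported and all its atoms have mass greater than $\rho$, the values can be chosen among the atoms, and $T_\theta(X)\sim\mathcal{TP}(X,\varepsilon,0)$. For rational data of length $\Lambda$, the maps are then computable in time $(n/\varepsilon)^{O(n)}\Lambda^{O(1)}$.*

*Proof.* Let $\mu$ be the law of $X$, and put $J:=\lceil\log_2((n+1)/\rho)\rceil$. Let $C_0:=\emptyset$, and let $C_j$ be the core for $s=2^{-j}$. Define the layers
$$\Omega_j:=C_j\setminus\bigcup_{i<j}C_i,\qquad1\le j\le J.$$
The set outside all layers has mass at most $\rho$. Send it to one fixed point.

In each nonempty layer, choose a spanner and partition the layer by a grid of mesh $\varepsilon/(2(n+1)^2)$ in its affine coefficients. This produces $(n/\varepsilon)^{O(n)}$ cells. In each cell of positive mass, apply Lemma 4 to the conditional law with $\eta:=\varepsilon/(2(n+1))$. Send null cells to the fixed point. This defines the maps and gives the bound on the number of values.

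Fix $f$ and $t$, and put $q:=\mu\{|f|>1\}$. We bound the probability of
$$B:=\{f(X)\le t,\ f(T_\theta X)>t+\varepsilon\}.$$

If $2^{-j}>q$, then $|f|\le2(n+1)$ on the spanner of $\Omega_j$. Hence $f$ varies by at most $\varepsilon$ on each cell of $\Omega_j$. The maps preserve cells of positive mass, so these layers contribute nothing to $\mathbb P(B)$.

Let $j_0$ be the first index with $2^{-j_0}\le q$, if there is one. All layers with $j\ge j_0$ lie outside $C_{j_0-1}$, so their total mass is at most $2(n+1)q$. The event $B$ requires a change in the sign of $f-t$. By (4), these layers contribute at most $2(n+1)q\eta=\varepsilon q$. Thus $\mathbb P(B)\le\varepsilon q+\rho$.

In the finite case, work within the support. If every atom has mass greater than $\rho$, no atom lies outside the layers, and the term $\rho$ disappears. The running time follows from Lemmas 2–4. $\blacksquare$

## IV. Tail-Proxy Propagation

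We now alternate one exact step of (1) with one rounding step. Define
$$y_0:=x_0,\qquad\hat x_k:=T^{(k)}_{\theta_k}(y_k),\qquad y_{k+1}:=A_k\hat x_k+w_k,\tag{5}$$
where the maps $T_i^{(k)}$ are those of Theorem 1 for the law of $y_k$. The variables $\theta_k$ are independent of one another, of $x_0$ and of the noise. Then $(\hat x_k)$ is a finite Markov chain driven by the same noise as $(x_k)$. The algorithm computes its transition probabilities exactly, without drawing samples.

**Theorem 2 (Propagation).** *The rounding tolerances in (5) can be chosen so that, for all $k\le N$,*
$$\hat x_k\sim\mathcal{TP}(x_k,\varepsilon,\rho)\quad\text{and}\quad x_k\sim\mathcal{TP}(\hat x_k,\varepsilon,\rho),\tag{6}$$
*with the following bounds.*

1. *For arbitrary laws and $\rho\in(0,1/2]$, the chain has at most $(nN/\varepsilon)^{O(n)}\log(1/\rho)$ states per step.*
2. *Under Assumption 2, a chain with $\rho=0$ is computable in time $(nN/\varepsilon)^{O(n)}L^{O(1)}$.*

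*Proof.* Use Theorem 1 with $\varepsilon_1:=\varepsilon/(6(N+1))$ and $\rho_1:=\rho/(4(N+1))$. Fix $k$. Let $F_j$ be the random affine map that takes a state of (1) from time $j$ to time $k$, with $F_k$ the identity. It is independent of $(y_j,\hat x_j)$, so Lemma 1(1) gives
$$F_j(\hat x_j)\sim\mathcal{TP}(F_j(y_j),\varepsilon_1,\rho_1),\qquad0\le j\le k.$$
Moreover, $F_0(y_0)=x_k$, $F_j(\hat x_j)=F_{j+1}(y_{j+1})$ and $F_k(\hat x_k)=\hat x_k$. Lemma 1(3) yields $\hat x_k\sim\mathcal{TP}(x_k,\varepsilon/3,\rho/2)$, and Lemma 1(2) completes (6).

Under Assumption 2, use the finite version of Theorem 1. By induction, every value of $y_k$ or $\hat x_k$ is a possible value of $x_k$, so its bit length is polynomial in $L$. Let $Q\le2^L$ be the product of the denominators of the input probabilities. Every probability in the laws of $y_k$ and $\hat x_k$ is a multiple of $1/(Q\ell^{N+1})$. Since $\ell$ does not depend on $\rho_1$, we may take $\rho_1:=1/(2Q\ell^{N+1})$. Each rounding then has zero additive term, and $\log(1/\rho_1)=O(L+N\log\ell)$. The law of each $y_k$ has description length $(nN/\varepsilon)^{O(n)}L^{O(1)}$, which gives the running time. $\blacksquare$

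No norm of $A_k$ enters the error estimate. The matrices may be unstable or singular, and the additive noise may be degenerate or absent.

**Proposition 1 (Continuous noise).** *Under Assumption 3 and for fixed $n$, a finite Markov chain that can be coupled with (1) so as to satisfy (6) is computable in time polynomial in $L$, $1/\varepsilon$ and $\log(1/\rho)$, for $\rho\in(0,1/2]$.*

The Appendix contains the proof.

## V. Probabilistic Reachability Bounds

### A. Convex tubes and ellipsoidal sets

Although Definition 1 involves only affine functions, it controls all convex sets.

**Proposition 2.** *Let $\gamma\in(0,1]$ and $Y\sim\mathcal{TP}(X,\gamma^2/(8n^2),\rho)$ in $\mathbb R^n$. For every nonempty closed convex $K$,*
$$\mathbb P\{X\in K,\ Y-X\notin\gamma D_K\}\le\gamma\,\mathbb P\{X\notin K\}+8n^2\rho/\gamma.$$

*Proof.* By inner regularity, it suffices to bound $\mathbb P\{X\in K,\ Y-X\in Q\}$ for compact $Q$ disjoint from $\gamma D_K$. Let $H$ be the set of linear forms whose oscillation on $K$ is at most 2. By separation, each $z\in Q$ satisfies $h(z)>2\gamma$ for some $h\in H$. Compactness and Lemma 2(2) give at most $n$ forms $h_i\in H$ with $\max_i|h_i|>2\gamma/n$ on $Q$. Add a constant to each $h_i$ to obtain an affine $f_i$ with $|f_i|\le1$ on $K$.

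On the event considered, one of the functions $f=\pm f_i$ satisfies $f(X)\in[-1,1]$ and $f(Y)>f(X)+2\gamma/n$. Hence $f(X)\le t$ and $f(Y)>t+\gamma/n$ for some
$$t\in\{-1+j\gamma/n:\ 0\le j\le\lceil2n/\gamma\rceil\}.$$
There are at most $8n^2/\gamma$ pairs $(f,t)$. By (2), each contributes at most $\frac{\gamma^2}{8n^2}\mathbb P\{X\notin K\}+\rho$. $\blacksquare$

**Theorem 3 (All convex tubes).** *In each case of Theorem 2 and Proposition 1, and with bounds of the same form on size and running time, the chain can be chosen so that*
$$\begin{aligned}\mathbb P\{\exists k:x_k\notin K_k^\varepsilon\}&\le(1+\varepsilon)\,\mathbb P\{\exists k:\hat x_k\notin K_k\}+\rho,\\ \mathbb P\{\exists k:\hat x_k\notin K_k^\varepsilon\}&\le(1+\varepsilon)\,\mathbb P\{\exists k:x_k\notin K_k\}+\rho\end{aligned}\tag{7}$$
*simultaneously for all nonempty closed convex sets $K_0,\dots,K_N$.*

*Proof.* Put $\gamma:=\varepsilon/(N+1)$, and obtain (6) with parameters $\gamma^2/(8n^2)$ and $\rho\gamma/(8n^2(N+1))$. Suppose that $x_k\notin K_k^\varepsilon$. Then either the chain leaves the tube, or $\hat x_k\in K_k$ and $x_k-\hat x_k\notin\gamma D_{K_k}$. Apply Proposition 2 to the latter event and sum over $k$. Exchanging the two processes gives the second inequality. $\blacksquare$

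**Corollary 1 (Near-optimal radius).** *Let the seminorms be ellipsoidal or polyhedral, with rational data and centers. Under Assumption 2, a radius satisfying (3) is computable in time $(nN/\varepsilon)^{O(n)}L^{O(1)}$. Under Assumption 3 and for fixed $n$, the time is polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Apply Theorem 3 with tolerance $e:=\varepsilon/5$ and $\rho\le e\delta$. Let $\hat r$ be the optimal radius of the chain at level $(1-2e)\delta$. It is one of the values $\|y-c_k\|_k$ at the states $y$ of the chain. Each candidate is tested by a forward recursion, comparing squared radii in the ellipsoidal case.

Put $\bar r:=(1+2e)\hat r$. Since $(1+e)(1-2e)+e\le1$, the first line of (7) gives $\bar r\ge r^\star(\delta)$. Since $(1+e)(1-4e)+e\le1-2e$, the second line gives $\hat r\le(1+2e)r^\star((1-4e)\delta)$. Finally, $(1+2e)^2\le1+\varepsilon$. $\blacksquare$

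**Remark 1.** Since (7) holds for all tubes at once, centers and shapes may be chosen after inspecting the chain. Under Assumption 2, one chain also serves all $\delta\in(0,1)$.

### B. Half-space bounds

For $\alpha\in(0,1/2)$, define the exact margin and the interquantile width by
$$b_X(h,\alpha):=\min\{b:\mathbb P\{h^\top X>b\}\le\alpha\},\qquad W_X(h,\alpha):=b_X(h,\alpha)+b_X(-h,\alpha)\ge0.$$

**Corollary 2.** *Let (6) hold with $\varepsilon<1/6$ and $\rho\le\varepsilon\delta$, where $0<\delta<1/2$. Put $\delta_i:=(1-3i\varepsilon)\delta$. For every $h$ and $k$, the margin $\bar b:=b_{\hat x_k}(h,\delta_1)+\frac\varepsilon2W_{\hat x_k}(h,\delta_1)$ satisfies*
$$b_{x_k}(h,\delta)\le\bar b\le b_{x_k}(h,\delta_2)+2\varepsilon W_{x_k}(h,\delta_2).$$

*Proof.* Let $(X,Y)$ be $(x_k,\hat x_k)$ in either order, and let $i\in\{1,2\}$. Apply (2) with $t=r=W_X(h,\delta_i)/2$ and $f(x)=h^\top x-b_X(h,\delta_i)+r$. Since $(1+2\varepsilon)\delta_i+\rho\le\delta_{i-1}$, we get
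$$b_Y(h,\delta_{i-1})\le b_X(h,\delta_i)+\tfrac\varepsilon2W_X(h,\delta_i).$$
The choice $X=\hat x_k$, $i=1$ gives the left inequality. The choice $X=x_k$, $i=2$, applied to $\pm h$, bounds $b_{\hat x_k}(h,\delta_1)$ and shows that $W_{\hat x_k}(h,\delta_1)\le(1+\varepsilon)W_{x_k}(h,\delta_2)$. This gives the right inequality. $\blacksquare$

The additive noise may also be known only through a variance proxy, as in [3], at the price of a constant factor. Write $X\sim\mathcal{SG}(\mu,\Sigma)$ if $\mathbb Ee^{\lambda^\top(X-\mu)}\le e^{\lambda^\top\Sigma\lambda/2}$ for all $\lambda$.

**Proposition 3 (Unknown sub-Gaussian noise).** *Fix $n$, and let the matrices $A_k$ be described as in Assumption 2 or 3. Let $x_0\sim\mathcal{SG}(\mu_0,G_0G_0^\top)$ and $w_k\sim\mathcal{SG}(0,GG^\top)$ be independent of the matrices. For rational $\mu_0,G_0,G,h,c,\delta$, one can compute in polynomial time a radius $\bar r$ such that $\mathbb P\{|h^\top(x_N-c)|>\bar r\}\le\delta$ for all such laws, and*
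$$\bar r\le\tfrac32\,r_{\rm G}^\star(\delta/9).$$
*Here $r_{\rm G}^\star$ is the optimal radius when $x_0$ and $w_k$ are Gaussian with these means and covariances.*

*Proof.* Run three copies of (1) with the same matrices. The first, $z$, starts at $\mu_0$ and has no additive noise. The other two, $u$ and $u'$, have independent centered Gaussian initial states and noises with the given covariances. Put
$$a:=h^\top(z_N-c),\quad b:=h^\top u_N,\quad b':=h^\top u'_N,\quad V:=|a|+\max(|b|,|b'|).$$
Conditionally on the matrices, $b$ and $b'$ are independent $\mathcal N(0,\sigma^2)$ variables, and $h^\top(x_N-c)\sim\mathcal{SG}(a,\sigma^2)$ with the same $\sigma$. For $\sigma>0$, the conditional tail of $\sqrt{b^2+b'^2}$ at $s\ge0$ is $e^{-s^2/(2\sigma^2)}$, which equals the one-sided Chernoff bound. The case $\sigma=0$ is trivial. Therefore
$$\mathbb P\{|h^\top(x_N-c)|>\sqrt2\,t\}\le2\,\mathbb P\{|a|+\sqrt{b^2+b'^2}>\sqrt2\,t\}\le2\,\mathbb P\{V>t\}.$$
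By conditional symmetry, $\mathbb P\{V>t\}\le4\,\mathbb P\{|a+b|>t\}$, and $a+b$ is the output of the Gaussian system. Apply Corollary 1 to $V$ in dimension $3n$, at level $\delta/2$ with $\varepsilon=1/20$, and multiply the resulting radius by $\sqrt2$. $\blacksquare$

### C. Risk-constrained input design

Consider $x_{k+1}=A_kx_k+B_kv_k+w_k$, where any prestabilizing feedback is included in $A_k$. The feedforward sequence $v$ ranges over a polytope $\mathcal V$ given by rational inequalities, which may include a cost bound. Given rational affine functions $f_1,\dots,f_m$ and times $k_1,\dots,k_m$, put
$$U_j(v):=f_j(x_{k_j}(v),v),\qquad Z(v):=\max_j|U_j(v)|.$$
For $U\ge0$, the conditional value-at-risk is
$$\mathrm{CVaR}_\delta(U)=\max_{0\le Y\le1/\delta,\ \mathbb EY=1}\mathbb E[YU]=\int_0^\infty\min\{1,\mathbb P\{U>s\}/\delta\}\,ds.\tag{8}$$
The constraint $\mathrm{CVaR}_\delta(Z(v))\le1$ is the standard convex sufficient condition for the joint chance constraint $\mathbb P\{Z(v)>1\}\le\delta$. MGF bounds were proposed in [22] as a more tractable substitute for it. In fixed state dimension, the coupling (5) allows it to be handled directly.

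**Theorem 4 (Input design).** *Let $x_0$ and the triples $(A_k,B_k,w_k)$ be independent and listed as in Assumption 2. In time $(nmN/\varepsilon)^{O(n)}L^{O(1)}$, one can either find $v\in\mathcal V$ with $\mathrm{CVaR}_\delta(Z(v))\le1$, or establish that no $v\in\mathcal V$ has $\mathrm{CVaR}_\delta(Z(v))\le1-\varepsilon$.*

*Proof.* Write $\Phi(v):=\mathrm{CVaR}_\delta(Z(v))$. Given rational $v$, we construct an affine function $g$ such that
$$g\le\Phi\ \text{ everywhere},\qquad g(v)\ge(1-\varepsilon)\Phi(v).\tag{9}$$

Put $\gamma:=\varepsilon/(8m)$, and build the chain for the input $v$ with tolerance $\gamma^2/8$ and $\rho=0$. Let $\hat U_j:=f_j(\hat x_{k_j},v)$ and $\hat Z:=\max_j|\hat U_j|$. Lemma 1(1) and Proposition 2 with $K=[-r,r]$ give
$$\mathbb P\{|U_j(v)-\hat U_j|>2\gamma r\}\le2\,\mathbb P\{Z(v)>r\}\qquad(r>0).$$
By (8) and subadditivity, $\Delta:=\max_j|U_j(v)-\hat U_j|$ satisfies
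$$\mathrm{CVaR}_\delta(\Delta)\le4m\gamma\,\Phi(v)=\tfrac\varepsilon2\Phi(v).$$

Choose a random index $I$ and sign $\sigma$ with $\sigma\hat U_I=\hat Z$. Let $Y$ attain the maximum in (8) for $\hat Z$: it equals $1/\delta$ above the upper $\delta$-quantile of $\hat Z$, a constant at that quantile, and zero below it. Keeping these random variables fixed, define
$$g(v'):=\mathbb E[Y\sigma U_I(v')].$$
This function is affine, and $g\le\Phi$ by (8). Moreover,
$$g(v)\ge\mathrm{CVaR}_\delta(\hat Z)-\mathrm{CVaR}_\delta(\Delta)\ge\Phi(v)-2\,\mathrm{CVaR}_\delta(\Delta),$$
which proves (9).

To compute $g$, augment the chain with the index, sign and value of the largest $|\hat U_j|$ seen so far. If there were $M$ states per step, there are now $O(mM^2)$. Consider the pair formed by $x_k(v')$ and the recorded signed value $\sigma U_I(v')$. The current augmented state and the fresh variables $(A_k,B_k,w_k,\theta_{k+1})$ determine the next augmented state. They also determine an update of this pair that is affine in the pair and in $v'$. Hence the expectations of the pair, restricted to each augmented state, obey an exact forward recursion. This yields $g$. Its coefficients have bit length polynomial in $L+N\log\ell$, whatever $v$ is.

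The set $P:=\{v\in\mathcal V:\Phi(v)\le1-\varepsilon\}$ is defined by inequalities of bit length polynomial in $L$. Indeed, take in (8) all extreme $Y$, and all choices of index and sign for each noise realization. For a polyhedron with such a bound, emptiness can be decided, and a point found, in oracle-polynomial time from a separation oracle [23, Theorem 6.4.1].

Run that algorithm on $P$. At a query $v\notin\mathcal V$, return a violated inequality of $\mathcal V$. Otherwise compute $g$. If $g(v)\le1-\varepsilon$, stop and return $v$, since $\Phi(v)\le1$ by (9). If not, return the inequality $g\le1-\varepsilon$, which is valid for $P$ and violated at $v$. All answers given before stopping are correct for $P$, so the time bound and the stated alternative follow. $\blacksquare$

## VI. Limits of Efficient Reachability

We now examine each restriction of Corollary 1. Consider a single terminal output $|h^\top x_N-c|$ under Assumption 2. Call $\bar r$ an $(\alpha,\beta)$-*solution* if
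$$r^\star(\delta)\le\bar r\le\alpha\,r^\star(\beta\delta).$$
Corollary 1 computes a $(1+\varepsilon,1-\varepsilon)$-solution. The choice $\beta=0$ is the weakest requirement, since it compares $\bar r$ with the worst-case radius.

We use the NP-hardness of CLIQUE and PARTITION. We also use the result of [24] that, under the exponential time hypothesis (ETH), no algorithm detects a $q$-clique in a graph with $m$ vertices in time $F(q)m^{o(q)}$ with $F$ computable. Part 1 below is related to the hardness of the joint spectral radius in unbounded dimension [25].

**Theorem 5 (Lower bounds).**

1. *When $n$ is part of the input, computing a $(2^{\sqrt N},0)$-solution is NP-hard. Under ETH, it cannot be done in time $F(n)L^{o(n)}$ for any computable $F$.*
2. *For $n=2$, computing a $(1,0)$-solution is NP-hard.*
3. *For $n=1$ and any $\alpha\ge1$, computing an $(\alpha,1)$-solution is NP-hard.*
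4. *Suppose that some laws are specified only by finite sets containing their supports, and let $r^\star$ be the smallest radius valid for all such laws. Unless P = NP, no algorithm achieves (3) in time polynomial in $L$ and $1/\varepsilon$, even for $n=2$.*

*Proof.* For part 1, take a simple graph on $\{1,\dots,m\}$ with at least one edge, and let $2\le q\le m$. Put $\Lambda:=q^2m^2$. The state is $(y,z,z_1,\dots,z_q)$, initially $(1,0,\dots,0)$. One round consists of the following linear steps, of which there are at most $q^2$.

- For each $i\le q$, draw a uniform vertex $u_i$. Set $z_i\leftarrow u_iy$ and $z\leftarrow z+(q-1)u_i^2y$.
- For each $i<j$, draw a uniform oriented edge $(a_{ij},b_{ij})$. Set $z\leftarrow z+(a_{ij}^2+b_{ij}^2)y-2a_{ij}z_i-2b_{ij}z_j$.
- Set $(y,z)\leftarrow(y+(y-z)/\Lambda,\ 0)$.

The round multiplies $y$ by $1+(1-S)/\Lambda$, where
$$S=\sum_{i<j}\big[(u_i-a_{ij})^2+(u_j-b_{ij})^2\big]\in\{0,1,\dots,\Lambda\}.$$
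The value $S=0$ is possible exactly when the graph has a $q$-clique. For $S\ge1$, the factor lies in $[0,1]$.

Run $s\Lambda$ rounds with $s:=q^2\Lambda+1$, so that $N<s^2$. Take the output $|y|$ and $\delta:=m^{-2N}/2$, which is below the probability of every realization. With a clique, $\bar r\ge(1+1/\Lambda)^{s\Lambda}\ge2^s$. Without one, $\bar r\le2^{\sqrt N}<2^s$. Since $n=q+2$ and $L=m^{O(1)}$, both claims follow.

For the other parts, take a PARTITION instance of positive integers $a_0,\dots,a_{N-1}$ and independent uniform signs $\sigma_k$. Starting from zero, let
$$s_{k+1}=s_k+a_k\sigma_k,\qquad u_{k+1}=u_k+2a_k\sigma_ks_k+a_k^2.$$
Then $u_N=s_N^2$ is an integer between $0$ and $\Lambda':=(\sum_ka_k)^2$. It can vanish exactly when a partition exists.

For part 2, take the output $|u_N-\Lambda'|$ and $\delta=2^{-N-1}$. Then $r^\star(\delta)=r^\star(0)=\Lambda'-\min u_N$. For part 3, keep only the state $s_k$, with output $|s_N|$ and $\delta=1-2^{-N}$. Then $\bar r=0$ exactly when a partition exists.

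For part 4, leave the laws of the signs unspecified. Let $b:=\lceil\log_2\Lambda'\rceil$, and add a last step producing the output $|1-2^{-J}u_N|$, with $J$ independent and uniform on $\{0,\dots,b\}$. If a partition exists, some admissible law makes the output equal to 1 surely. Otherwise, for every choice of signs, the value $J=\lceil\log_2u_N\rceil$ makes it smaller than $1/2$.

Take $\varepsilon:=1/(2b+2)$ and $\delta:=1-\varepsilon$, so that $(1-\varepsilon)\delta\ge1-1/(b+1)$. Then (3) gives $\bar r\ge1$ in the first case and $\bar r\le(1+\varepsilon)/2<1$ in the second. $\blacksquare$

**Remark 2.** The values of $\delta$ near 1 in parts 3 and 4 are inessential. Multiplying the output by an independent Bernoulli variable scales all exceedance probabilities by its mean. Part 2 separates the present problem from scalar sums, for which the scheme of [10] needs no tolerance in the threshold.

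## VII. Analytical Illustration

Consider $x_{k+1}=\xi_kx_k+w_k$ with $x_0=0$ and $w_k\sim\mathcal N(0,1)$. Independently of the additive noise, let $\xi_k=2$ with probability $1/8$ and $\xi_k=0$ otherwise. Since $\mathbb E\xi_k^2=1/2$, the system is mean-square stable.

For $k\ge1$, let $R\le k-1$ count the consecutive nonzero terms at the start of $\xi_{k-1},\dots,\xi_1$. Given $R$, the state $x_k$ is centered Gaussian with variance between $4^R$ and $\frac43 4^R$. Since $\mathbb P\{R=j\}\le8^{-j}$,
$$\mathbb P\{x_k>t\}\le\sum_{j\ge0}8^{-j}\exp\Big(-\frac{3t^2}{8\cdot4^j}\Big)=O(t^{-3}).$$
Corollary 2 with $\varepsilon=1/12$ therefore certifies a margin $O(\delta^{-1/3})$, uniformly in $k$. Cantelli's margin is at least $\sqrt{(1-\delta)/\delta}$.

The MGF of $x_k$ satisfies $M(\lambda)\ge\max\{1,\ 8^{-k}\exp(4^{k-1}\lambda^2/2)\}$. Splitting at $\lambda=2^{2-k}\sqrt{k\ln8}$ gives, for $\delta\le1/e$,
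$$\inf_{\lambda>0}\frac{\ln M(\lambda)+\ln(1/\delta)}{\lambda}\ge\frac{2^{k-2}}{\sqrt{k\ln8}}.$$
Both half-space margins of [3] are Chernoff bounds, so they are at least this large for every choice of their parameters. The gap remains even if the exact MGF is used.

## VIII. Conclusion

For linear systems of fixed dimension with independent noise of known law, described as in Assumption 2 or 3, certified reachable sets and tubes can be computed within any relative tolerance in size and risk, at a cost polynomial in the horizon and in $\log(1/\delta)$. Under standard complexity assumptions, both tolerances are necessary and, for finitely supported noise, the exponent is optimal up to a constant factor.

The constants in the exponents have not been optimized, and the scheme has not been implemented. Concentration bounds remain much cheaper and require less information. Two open questions are whether a particle version of (5) can make the method practical, and whether partially known laws admit a polynomial algorithm for each fixed $\varepsilon$, which Theorem 5 does not exclude.

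## Appendix

*Proof of Proposition 1.* Constants here may depend on $d$ and $\kappa$, and we may assume $d\ge1$. Fix a scalar $\zeta$ and $\varepsilon_1,\rho_1\in(0,1/4]$. Choose a positive integer $R=O(\log(1/\rho_1))$ with $\mathbb P\{|\zeta|\ge R\}\le\rho_1/2$.

Divide $[-R,R)$ into half-open cells of equal rational length $\Delta$. Round $\zeta$ to the left endpoint of its cell, or to $-R$ if it lies outside. Using the distribution function, approximate this finite law within total variation $\rho_1/2$ by a rational law on the same points. We obtain a variable $\hat\zeta$, coupled with $\zeta$, which lies in the same cell as $\zeta$ except with probability at most $\rho_1$.

We claim that, for a suitable $\Delta$, every polynomial $f$ of degree at most $d$ satisfies
$$\mathbb P\{f(\zeta)\le t,\ f(\hat\zeta)>t+\varepsilon_1\}\le\varepsilon_1\mathbb P\{|f(\zeta)|>1\}+\rho_1.\tag{10}$$
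We may assume that $f$ is nonconstant, and restrict attention to the event that $\zeta$ and $\hat\zeta$ share a cell.

Suppose first that $\mathbb P\{|f(\zeta)|>1\}\ge1/2$. The event in (10) requires the cell to contain a root of $f-t$. This has probability at most $d\kappa\Delta$, which suffices if $\Delta\le\varepsilon_1/(2d\kappa)$.

Otherwise, $\{|f|\le1\}\cap[-R,R]$ has probability at least $1/4$, and hence length at least $1/(4\kappa)$. It contains $d+1$ points at mutual distance at least $1/(16d\kappa)$. Lagrange interpolation at these points gives $|f'|\le cR^d$ on $[-R,R]$, with $c=c(d,\kappa)$. The event in (10) then cannot occur within a cell if $\Delta\le\varepsilon_1/(cR^d)$.

Thus (10) holds with $O(R^{d+1}/\varepsilon_1)$ cells. It states that $(\hat\zeta,\dots,\hat\zeta^d)$ is a tail proxy of $(\zeta,\dots,\zeta^d)$.

Perform this construction independently for all scalars. Each scalar enters only the initial state or a single step, so $x_k$ is an affine function of $(\zeta,\dots,\zeta^d)$ when all other variables are fixed. Replacing the scalars one at a time therefore gives at most $p(N+1)$ successive tail proxies, by Lemma 1(1).

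The resulting system satisfies Assumption 2, with input length polynomial in $L$, $1/\varepsilon_1$ and $\log(1/\rho_1)$. Its chain from Theorem 2(2), with tolerance $\varepsilon_1$, adds one more link. Put $m:=p(N+1)+1$, $\varepsilon_1:=\varepsilon/(6m)$ and $\rho_1:=\rho/(4m)$. Parts 3 and 2 of Lemma 1 then give (6). $\blacksquare$
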